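# A Lower Bound for Computing Equilibria by Optimization

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

This paper is concerned with the number of optimization problems that must be solved in order to find a market equilibrium. Sreedharan [13] gave an algorithm for minimizing $f+v$ on a polytope $X\subset\mathbb R^d$, with $f$ smooth and strictly convex and $v$ piecewise affine and convex. His problem came from an equilibrium model of PIES type. In such a model $v(x)$ is the least cost of supplying the bundle $x$, and demand is described by a map $F$, the negative of the price at which $x$ can be sold.

If $F$ is a gradient, one minimization yields an equilibrium; the idea goes back to Samuelson [12]. Estimated demand maps are seldom gradients. The PIES algorithm of Hogan [9] therefore minimizes $f+v$ repeatedly, with a new $f$ each time. Ahn and Hogan [2] and Dafermos [6] gave sufficient conditions for the convergence of such schemes. It is natural to ask whether a better choice of the successive problems would work quickly for general demand.

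We show that no choice does. Our methods know $F$ and $X$, and learn about $v$ by solving optimization problems over its epigraph. The objectives are arbitrary, need not be convex, and are minimized globally. They may be chosen adaptively and at random. One problem may couple several copies of the epigraph, in which case each copy is counted. Suppose that $F$ has Lipschitz constant at most 1 and that $X$ lies in a ball of radius 1. Let $\operatorname{cost}(F,\varepsilon)$ be the count needed for accuracy $\varepsilon$, for the worst $X$ and $v$. We prove the following.

(a) Let $F$ be affine with matrix $M$. Let $\nu$ be the number of negative eigenvalues of $M+M^T$, let $2r$ be the rank of $M-M^T$, and put $\mu=\max\{\nu-r,\lceil\nu/2\rceil\}$. If $r=0$, one problem suffices. If $r\ge1$ and $\mu\ge8$, then for small $\varepsilon$
$$c_M\,\varepsilon^{-(\mu-7)}\le\operatorname{cost}(F,\varepsilon)\le2(60/\varepsilon)^{\nu+2},$$
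where $c_M>0$. Thus a single pair of goods with unequal cross effects raises the cost from 1 to $\varepsilon^{-\nu+O(1)}$, which is that of exhaustive search in $\nu$ dimensions. An example shows that $\mu$ cannot in general be replaced by $\nu$.

(b) If the asymmetry of $M$ and $\nu$ of the negative eigenvalues are bounded away from zero, the cost is exponential in $\nu$ at an accuracy that does not depend on $\nu$ or $d$.

(c) Let $n$ regions have the same $C^1$ demand map and share one supply sector. The cost is bounded in $n$, for each $\varepsilon$, if and only if that map is a gradient or is monotone. Otherwise it grows exponentially in $n$ for every small $\varepsilon$.

These are bounds on information. The hard functions $v$ have very many affine pieces, and the bounds do not cover formulations that use the dual of the supply program as well as the primal (see 7.5).

Exponential lower bounds for fixed points begin with Hirsch, Papadimitriou and Vavasis [8]. Chen and Teng [5] treated randomized methods, and Rubinstein [11] obtained constant accuracy in the Euclidean norm. Papadimitriou and Yannakakis [10] applied such bounds to price adjustment, and Bernasconi, Castiglioni, Celli and Hollender [3] recently proved one for min-max optimization. The query bounds in these works concern an unknown map that is evaluated point by point. Here a query is a global optimization, the unknown part of the map is a subdifferential, and the failure of integrability may be confined to one known matrix entry. Hazan and Koren [7] studied optimization oracles of a different kind, namely best responses in zero-sum games. Chen, Paparas and Yannakakis [4] derived PPAD-hardness from a different notion of nonmonotonicity in exchange markets.

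Our proof uses the field of [8, 11], which runs forward along a hidden curve and backward around it. Two further steps are needed. First, we write that field as a gradient plus $Z_1\nabla Z_2-Z_2\nabla Z_1$, with *bounded* $Z_1,Z_2$. This is a representation of the type named after Clebsch, and it lets one asymmetric pair of goods drive the flow along the whole curve. Second, we arrange that adding a piece to the curve can only lower $v$. Global minimization then has difficulty in detecting the missing piece that marks the end.

## 2. PROBLEM

The Euclidean inner product is written $x\cdot y$ and the length $|x|$. Matrices carry the operator norm. Let $F$ be a continuous map of a convex set $\Omega\subset\mathbb R^d$ into $\mathbb R^d$. Let $X\subset\Omega$ be a nonempty convex polytope, not necessarily of full dimension, and let
$$v(x)=\max_j\,(g_j\cdot x+c_j)$$
be the maximum of finitely many affine *pieces*. An *equilibrium* is a solution of
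$$\text{(E)}\qquad x\in X,\qquad F(x)\cdot(y-x)+v(y)-v(x)\ge0\quad\text{for all }y\in X.$$

A *query of size* $m$ consists of a function $f:(X\times\mathbb R)^m\to(-\infty,\infty]$ and a linear order on $(X\times\mathbb R)^m$ for breaking ties. It poses the problem
$$\text{(Q)}\quad\begin{cases}x_i\in X,\quad v(x_i)\le\zeta_i,\qquad i=1,\dots,m,\\ f(x_1,\zeta_1,\dots,x_m,\zeta_m)\ \ (\min).\end{cases}$$
The only requirement is that a first minimizer exist for every $v$. The *answer* is that minimizer, together with the pieces of $v$ that attain the maximum at each $x_i$.

For example, minimizing $f(x)+v(x)$ on $X$ is a query of size 1 whenever $f$ is proper and lower semicontinuous on $X$; ties can be broken lexicographically. This includes problem (P) of [13]. It also includes the evaluation of $v$ and its subdifferential at a given point.

A *method* knows $F$ and $X$, chooses each query in the light of the earlier answers, and finally outputs a point. A randomized method is a probability distribution over deterministic ones.

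## 3. NOTATION

As in [13], $K_0(x)$ is the convex hull of the gradients $g_j$ of the pieces active at $x$, and $C_0(x)$ is the normal cone of $X$ at $x$. Their sum is the subdifferential of the function equal to $v$ on $X$ and to $\infty$ elsewhere. For $x\in X$ put
$$\operatorname{res}(x)=\min\{|F(x)+g|\ :\ g\in K_0(x)+C_0(x)\}.\tag{3.1}$$
This is the quantity tested in Step 1 of the algorithm of [13], with $F$ in place of $\nabla f$. It vanishes exactly at the equilibria. An *$\varepsilon$-equilibrium* is a point within distance $\varepsilon$ of some $x\in X$ with $\operatorname{res}(x)\le\varepsilon$. Throughout, $0<\varepsilon\le1$.

We define $\operatorname{cost}(F,\varepsilon)$ as the least $k$ with the following property. For every polytope $X\subset\Omega$ lying in a ball of radius 1, some randomized method uses queries of total size at most $k$ and, for each $v$, outputs an $\varepsilon$-equilibrium with probability at least $2/3$.

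A map $F$ is *monotone* if $(F(x)-F(y))\cdot(x-y)\ge0$ for all $x,y$. For a matrix $M$ we write
$$H=(M+M^T)/2,\qquad S=(M-M^T)/2.\tag{3.2}$$

## 4. ALGORITHM

Assume that $F$ has Lipschitz constant at most 1 and that $F+P$ is monotone, where $P$ is an orthogonal projection of rank $\nu\ge0$. After a translation, $X$ lies in the unit ball. The algorithm searches the range of $P$ exhaustively, as Vavasis [16] does for indefinite quadratic programs, and runs Tseng's iteration [14] at each trial point.

*Step 0.* Put $\eta=\varepsilon/20$. Choose an $\eta$-net of the unit ball of the range of $P$ with at most $(3/\eta)^\nu$ points.

*Step 1.* Take an unused point $q$ of the net and any $z\in X$. Put $F_q(x)=F(x)+2(Px-q)$.

*Step 2.* Let $y$ minimize $F_q(z)\cdot x+3|x-z|^2+v(x)$ on $X$. If $\operatorname{res}(y)\le\varepsilon$, STOP.

*Step 3.* Put $s=6(z-y)+F_q(y)-F_q(z)$. Replace $z$ by the point of $X$ nearest to $z-s/6$.

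*Step 4.* If Step 2 has been executed $\lceil12/\eta^2\rceil$ times for this $q$, GO TO Step 1. Otherwise GO TO Step 2.

Only Step 2 involves $v$, and it is an instance of problem (P) of [13].

## 5. CONVERGENCE OF THE ALGORITHM

The upper bounds in this section use standard arguments. They are included to show how close the lower bound is to the truth.

**5.1. LEMMA.** *Problem* (E) *has a solution. If $F=\nabla f$, then $\operatorname{cost}(F,\varepsilon)\le1$.*

*Proof.* The minimizer of $F(z)\cdot x+|x-z|^2/2+v(x)$ on $X$ depends continuously on $z\in X$. By Brouwer's theorem this map has a fixed point, which solves (E). If $F=\nabla f$, then (E) is the first order necessary condition for a minimum of $f+v$ on $X$. ∎

**5.2. THEOREM.** *Under the assumptions of Section 4, the algorithm stops after at most $2(60/\varepsilon)^{\nu+2}$ queries of size 1.*

*Proof.* Let $x^*$ be an equilibrium, and consider a net point with $|q-Px^*|\le\eta$. By Step 2, the vector $g=6(z-y)-F_q(z)$ belongs to $K_0(y)+C_0(y)$, and $s=F_q(y)+g$. Hence
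$$s=[(F+P)(y)-(F+P)(x^*)]+[g+F(x^*)]+P(y-x^*)+2(Px^*-q).$$
Both brackets have nonnegative inner product with $y-x^*$. Writing $\delta=|P(y-x^*)|$, we get
$$s\cdot(y-x^*)\ge\delta^2-2\eta\delta\ge\delta^2/2-2\eta^2.$$
Since $F_q$ has Lipschitz constant 3, we have $|z-y-s/6|\le|z-y|/2$ and $|s|\le9|z-y|$. Therefore
$$\begin{aligned}|z-s/6-x^*|^2&=|z-x^*|^2-\tfrac13s\cdot(y-x^*)-|z-y|^2+|z-y-s/6|^2\\&\le|z-x^*|^2-|s|^2/108-\delta^2/6+2\eta^2/3.\end{aligned}$$
Projection onto $X$ does not increase the distance to $x^*$, and initially $|z-x^*|^2\le4$. So one of the first $\lceil12/\eta^2\rceil$ iterations has $|s|^2/108+\delta^2/6\le\eta^2$. At that iteration
$$\operatorname{res}(y)\le|F(y)+g|\le|s|+2(\delta+\eta)\le19\eta<\varepsilon.$$
Multiplying by the size of the net gives the count. ∎

## 6. THE LOWER BOUND

The proof rests on several lemmas. Fix $\alpha\in(0,1]$ and a $d\times d$ matrix $M$ such that
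$$\|M\|\le1,\quad\|S\|\ge\alpha,\quad\operatorname{rank}S=2r,\quad H\text{ has at least }\nu\text{ eigenvalues}\le-\alpha.\tag{6.0.1}$$
Fix positive integers $t,b$ with
$$(t+2)b+5\le\mu=\max\{\nu-r,\lceil\nu/2\rceil\}.\tag{6.0.2}$$
Assume that $\Omega$ contains the closed unit ball and that
$$|F(y)-F(0)-My|\le\varepsilon\qquad\text{for }|y|\le1.\tag{6.0.3}$$
Put $n=(t+2)b+2$. Let $R>0$ satisfy $R^b\ge100t$; its value will be chosen at the end. A constant is called *absolute* if it depends on none of these data.

**6.1.** We begin with the combinatorial object to be hidden. In the ball of radius $2R$ about the origin of $\mathbb R^b$, take a maximal set that contains 0 and has mutual distances at least 1. Remove 0 and call the rest $\Sigma$. Comparing volumes gives $a=\#\Sigma\ge(2R)^b-1\ge R^b\ge100t$.

A *word* is an element $p=(p_1,\dots,p_t)$ of $\Sigma^t$. There are $N=a^t$ words, and we fix one of them, $o$. A *lane* is an element of $\Sigma^2$. A *link* is a triple $(p,q,\ell)$ formed by two distinct words, its *tail* and *head*, and a lane. For $1\le i\le t$ its *$i$th trace* is
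$$(\ell;\ q_1,\dots,q_{i-1};\ p_{i+1},\dots,p_t).$$
Two links *clash* if they have the same $i$th trace for some $i$.

A *chain* consists of an ordering $p^0=o,p^1,\dots,p^{N-1}$ of all the words, and of links $e_j=(p^{j-1},p^j,\ell^j)$, $1\le j<N$, no two of which clash. We identify a chain with its set of links.

Given a chain $A$, indices $1\le i<j<N$ and lanes $\ell',\ell''$, the *splice* $B$ is the ordering
$$p^0,\dots,p^{i-1},\quad p^j,\dots,p^{N-1},\quad p^i,\dots,p^{j-1},$$
with $e_i,e_j$ replaced by $(p^{i-1},p^j,\ell')$ and $(p^{N-1},p^i,\ell'')$. The last words of $A$ and $B$ are different.

**6.2. LEMMA.** *Chains exist. If $(A,i,j,\ell',\ell'')$ is chosen uniformly at random, then $B$ fails to be a chain with probability at most $0.07$. On the set of tuples for which $B$ is a chain, the map*
$$(A,i,j,\ell',\ell'')\mapsto(B,\,i,\,i+N-j,\,\ell^i,\,\ell^j)\tag{6.2.1}$$
*is an involution.*

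*Proof.* Label the words by $0,\dots,N-1$ in base $a$, with the first letter least significant and $o$ labelled 0. Take them in increasing order. If $q$ follows $p$, then $q_1,\dots,q_{i-1}$ determine $p_1,\dots,p_{i-1}$. So the $i$th trace determines $p$ apart from one letter, and each link can clash with at most $t(a-1)<a^2$ others. The lanes may therefore be chosen one at a time without clashes.

Next fix a chain $A$ and a word $p$. For $1\le l\le t$, at most $a^l$ links of $A$ have tails ending in $p_{l+1},\dots,p_t$. Each of them shares its $l$th trace with $(p,q,\ell)$ for at most $a^{t-l+1}$ pairs $(q,\ell)$. Hence at most $taN$ pairs $(q,\ell)$ produce a clash with a link of $A$.

There are at least $N^2/3$ choices of $(i,j)$. Apply the preceding count to the first new link for each fixed $i$, and to the second for each fixed $j$. Each new link clashes with a link of $A$ with probability at most $N\cdot taN/(a^2N^2/3)=3t/a$. The two can clash with each other only if $\ell'=\ell''$. The total probability is at most $6t/a+a^{-2}\le0.07$.

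Finally, the new links occupy positions $i$ and $i+N-j$ in $B$. Splicing there with the old lanes restores $A$. ∎

We now draw a chain in $\mathbb R^n$, changing one letter at a time as in the routing scheme of Valiant [15]. A point of $\mathbb R^n$ has a word coordinate in $\mathbb R^{tb}$, a lane coordinate in $\mathbb R^{2b}$, a *level* in $\mathbb R$ and a *height* $w\in\mathbb R$.

For a link $(p,q,\ell)$ write $[i]=(q_1,\dots,q_i,p_{i+1},\dots,p_t)$. Its polygon lies at height 1 and has the successive vertices
$$(p,0,0),\ (p,\ell,0),\ ([0],\ell,1),\ ([1],\ell,1),\ ([1],\ell,2),\ ([2],\ell,2),\ \dots,$$
$$([t],\ell,t),\ (q,\ell,t+1),\ (q,0,t+1),\ (q,0,0),$$
with repetitions dropped. Its last segment is called its *return*. The polygon of a chain begins with the *initial segment*, which rises from height 0 to height 1 at $(o,0,0)$, and then follows the links in order. Every segment has length at least 1. Consecutive segments are perpendicular or have the same direction.

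**6.3. LEMMA.** *Distinct nonconsecutive segments of the polygon of a chain are at distance at least 1.*

*Proof.* Take two distinct segments at distance less than 1. Their ranges of levels are intervals with integer ends, so both meet some integer level $i$.

Suppose that neither is a return or the initial segment. If $1\le i\le t$, the coordinates forming the $i$th trace are constant on each segment. Distinct traces are at distance at least 1, so the segments belong to the same link. They are then consecutive unless they are separated by the segment from $[i-1]$ to $[i]$. In that case they have different constant words, which is impossible. If $i=0$ or $i=t+1$, both segments have constant words, equal respectively to the tails or to the heads of their links. Again they belong to the same link and are consecutive.

Now let one segment be a return or the initial segment. It has lane coordinate 0 and a constant word. The other cannot have a constant nonzero lane coordinate. So its word is constant too, and the two words agree. Each word is a tail at most once and a head at most once, and $o$ is never a head. Hence the segments are consecutive. ∎

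**6.4.** Fix a $C^\infty$ convex plane curve that rounds off a right angle. After a dilation we may assume that its curvature is at most $1/20$ and that the nearest point map is smooth within distance 10 of it. Choose an absolute $r_0\ge20$ such that the rounding takes place within distance $r_0$ of the vertex.

Let $L\ge20r_0$. Translate the polygon of a chain $A$ so that it starts at the origin, and magnify it by $L$. It then lies in the ball of radius $10tRL$. Denote by $\Gamma_e$ the part that belongs to the link $e$. Round every right angle with a copy of the fixed curve, and prolong the initial segment downward to infinity. This gives a smooth curve $\Gamma$, with arc length $s$ and one end point $x_A$, at which $s=s_A$. Chains with different last words have end points at least $L$ apart.

Let $\rho(x)$ be the distance from $x$ to $\Gamma$. By Lemma 6.3, the part of $\Gamma$ in any ball of radius 10 lies on a line or on one copy of the fixed plane curve. Consider the points with $\rho<6$ whose nearest point is not $x_A$. On this tube, $\rho^2$ and the parameter $s(x)$ of the nearest point are smooth. Their first and second derivatives have absolute bounds, because locally $s$ depends only on the projection of $x$ onto a plane, while $\rho^2$ is a function of that projection plus the squared distance to the plane.

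Let $T$ be the unit tangent at the nearest point. Then $\nabla\rho\perp T$ where $\rho>0$, and $\nabla s$ is a multiple of $T$ by a factor of at least $1/2$. The height component of $T$ is never negative.

We define a phase $\theta(s)$. Mark on each segment the two points at distance $r_0$ from its ends. Fix a smooth function with values in $[0,1]$, support in $(1,19)$ and integral $2\pi$. Between successive marks let $\theta'$ be 1 plus a multiple of this function, with its argument measured from the earlier mark. Choose the multiple in $[0,1)$ so that $\theta\in2\pi\mathbb Z$ at every mark. Before the first mark and after the last, let $\theta'=1$. Thus $1\le\theta'\le2$.

Fix smooth functions $\psi,\beta_-,\beta_+$ on $[0,\infty)$ as follows:

- $\psi$ is nondecreasing, constant near 0 and zero on $[4,\infty)$, with $\psi'=3$ on $[1,3]$;
- $0\le\beta_-\le3$, with $\beta_-=3$ on $[0,1]$ and $\beta_-=0$ on $[2,\infty)$;
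- $0\le\beta_+\le3$, with $\beta_+=3$ on $[3,4]$ and $\beta_+=0$ outside $(2,5)$.

Let $\chi$ be a fixed smooth function of $s_A-s$ with values in $[0,1]$, equal to 0 for $s_A-s\le1$ and to 1 for $s_A-s\ge2$. On the tube put
$$\Psi=\chi\,\psi(\rho),\qquad Z=\chi\,\bigl[\beta_+(\rho)(\cos\theta,\sin\theta)+\beta_-(\rho)(\cos\theta,-\sin\theta)\bigr],$$
and extend both by zero. They are smooth on $\mathbb R^n$, and $|Z|\le3$. They and their first two derivatives are bounded by an absolute constant $C_1\ge1$, which is also independent of $L$.

Between successive marks, the curve and its phase modulo $2\pi$ depend only on one segment, or on the two segments at one vertex. Whether a vertex is the end point depends only on the links that meet it. Consequently:

(6.4.1) *If two chains have the same links $e$ with $\operatorname{dist}(x,\Gamma_e)\le2r_0$, then their functions $\Psi$ and $Z$ agree near $x$.*

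Choose a polytope $D$, independent of $A$, such that
$$\{w\ge0,\ |x|\le11tRL\}\subset D\subset\{w\ge0,\ |x|\le12tRL\}.$$
Writing $x=(\bar x,w)$, put $\varphi(x)=(1+|\bar x|^2)^{1/2}+w$ and
$$G=\nabla\varphi+\nabla\Psi+Z_1\nabla Z_2-Z_2\nabla Z_1.\tag{6.4.2}$$

**6.5. LEMMA.** *If $x\in D$ and $|x-x_A|>10$, there is a unit feasible direction $\xi$ for $D$ at $x$ with $G(x)\cdot\xi\le-1/2$.*

*Proof.* If $\rho\ge5$, then $G=\nabla\varphi$ and $|x|\ge5$. Since $\nabla\varphi\cdot x\ge|\bar x|-1+w\ge|x|-1$, we may take $\xi=-x/|x|$.

Let $\rho<5$. Then $\chi=1$ near $x$, and since $\beta_+\beta_-=0$,
$$G=\nabla\varphi+\psi'(\rho)\nabla\rho+(\beta_+^2-\beta_-^2)\nabla\theta.$$
Here $|\nabla\varphi|<2$, and $\nabla\theta$ is a multiple of $T$ by a factor of at least $1/2$. If $w>0$, every direction is feasible, and we choose as follows.

| Range | $\xi$ | Upper bound for $G\cdot\xi$ |
|---|---|---|
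| $\rho\le1$ | $T$ | $2-9/2$ |
| $1\le\rho\le3$ | $-\nabla\rho$ | $2-3$ |
| $3\le\rho\le4$ | $-T$ | $2-9/2$ |
| $4\le\rho<5$ | vertically downward | $-1$ |

If $w=0$, then $T$ points vertically upward and $\rho=|x|$. For $\rho\le1$ the direction $T$ is still feasible. For $\rho\ge1$ take $\xi=-x/|x|$, which gives $G\cdot\xi=-\rho(1+\rho^2)^{-1/2}-\psi'(\rho)\le-1/2$. ∎

The next lemma finds room for this field inside the given market.

**6.6. LEMMA.** *Put $\sigma=\|S\|$. There are a plane $\Pi$ and an $n$-dimensional subspace $E\perp\Pi$ of $\mathbb R^d$ such that:*

(i) *in suitable orthonormal coordinates on $\Pi$, $S(u_1,u_2)=\sigma(-u_2,u_1)$;*

(ii) *$x\cdot Mu=u\cdot Mx=0$ for $x\in E$, $u\in\Pi$;*

(iii) *$x\cdot Sx'=0$ and $x\cdot Hx\le-\alpha|x|^2$ for $x,x'\in E$.*

*Proof.* The normal form of a skew matrix gives an $S$-invariant plane $\Pi$ satisfying (i). Take the span of $\nu$ independent eigenvectors of $H$ with eigenvalues at most $-\alpha$, and intersect it with $(\Pi+H\Pi)^\perp$. The resulting space $E_0$ satisfies (ii) and has dimension at least $\nu-4$.

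Since $E_0\subset\Pi^\perp$, the skew form on $E_0$ has rank $2r'\le\min\{2r-2,\dim E_0\}$. It therefore vanishes on a subspace of dimension $\dim E_0-r'\ge\mu-3\ge n$. ∎

**6.7.** We now define the supply cost. Identify $E$ with $\mathbb R^n$ and $\Pi$ with $\mathbb R^2$ isometrically. Put $U=[-4,4]^2$, and write $z=(x,u)$ for points of $D\times U$. Let $M_\Pi$ be the compression of $M$ to $\Pi$, and put $Y=M_\Pi+3I$. Then $\|Y\|\le4$ and $u\cdot Yu\ge2|u|^2$. Define
$$\Theta_A(z)=\sigma\Psi(x)-u\cdot YZ(x)+\tfrac12Z(x)\cdot YZ(x),$$
$$V_A(z)=-\tfrac12\kappa^2\,x\cdot Hx+\tfrac32|u|^2+\sigma\varphi(x)+\Theta_A(z).$$
On $D\times U$ the function $\Theta_A$ and its first two derivatives have absolute bounds. Fix an absolute $\Delta\ge2\sup(|\Theta_A|+|\nabla\Theta_A|)$.

Since $\Theta_A$ is affine in $u$ and $\varphi$ is convex, the Hessian form of $V_A$ at a vector $(\xi,\omega)$ is at least
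$$(\kappa^2\alpha-C)|\xi|^2-C|\xi||\omega|+3|\omega|^2,$$
with $C$ absolute. We can thus fix $\kappa,\Lambda\ge1$, depending only on $\alpha$, such that
$$I\preceq\nabla^2V_A\preceq\Lambda I\quad\text{on }D\times U.\tag{6.7.1}$$
Put $\eta=\alpha/(7C_1)$. Now fix $L\ge20r_0$, depending only on $\alpha$, so large that $\lambda=20\Delta/L$ satisfies $3\Lambda\lambda\le\eta/2$. In particular $3\lambda\le1$.

Say that $z=(x,u)$ *touches* the link $e$ if $\operatorname{dist}(x,\Gamma_e)\le L/4$. By Lemma 6.3, any two links of a chain touched by one point are consecutive. So a point touches at most two links of a chain. Put
$$W_A(x)=\Delta\sum_{e\in A}\min\bigl\{1,\ \max\{0,\ 2-10\operatorname{dist}(x,\Gamma_e)/L\}\bigr\}.$$
Each link contributes $\Delta$ within distance $L/10$ of $\Gamma_e$ and nothing beyond distance $L/5$. Hence $W_A$ has Lipschitz constant at most $\lambda$.

Choose $\delta>0$ with $\Lambda\delta^2/2+\lambda\delta\le3\lambda^2/2$, and a finite $\delta$-net $\mathcal N\subset D\times U$ independent of $A$. Define
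$$\tilde v_A(z)=\max_{z'=(x',u')\in\mathcal N}\bigl\{V_A(z')+\nabla V_A(z')\cdot(z-z')-W_A(x')\bigr\}.\tag{6.7.2}$$
Finally put $h=4\kappa\varepsilon/\eta$, associate with $z=(x,u)$ the point $y=h(\kappa x+u)\in\mathbb R^d$, and set
$$X=\{y:z\in D\times U\},\qquad v_A(y)=-F(0)\cdot y+h^2\tilde v_A(z).\tag{6.7.3}$$
Extend the pieces of $v_A$ to $\mathbb R^d$ by composing with the orthogonal projection onto $E\oplus\Pi$. Then $v_A$ is piecewise affine and convex, and $X$ does not depend on $A$. We say that $y$ touches a link if $z$ does.

**6.8. LEMMA.** *If $z'$ attains the maximum in* (6.7.2) *at $z\in D\times U$, then $|z-z'|\le3\lambda$ and $|\nabla V_A(z')-\nabla V_A(z)|\le\eta/2$.*

*Proof.* Put $\tau=|z-z'|$. By (6.7.1), the value at $z$ of the piece indexed by $z'$ is at most
$$V_A(z)-W_A(x)-\tau^2/2+\lambda\tau.$$
The piece indexed by a net point within $\delta$ of $z$ has value at least $V_A(z)-W_A(x)-3\lambda^2/2$. Hence $\tau^2-2\lambda\tau\le3\lambda^2$, so $\tau\le3\lambda$. The second assertion follows from $3\Lambda\lambda\le\eta/2$. ∎

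The purpose of $W_A$ is to secure the following comparison.

**6.9. LEMMA.** *Let $A,B$ be chains and $y\in X$. If $y$ touches no link of $A\setminus B$, then $v_B(y)\le v_A(y)$. If $y$ also touches no link of $B\setminus A$, then $v_A$ and $v_B$ have the same active pieces at $y$.*

*Proof.* By Lemma 6.8 we need only compare the pieces indexed by points $z'$ with $|z'-z|\le1$. For such a point, $x'$ is farther than $L/5$ from $\Gamma_e$ for every $e\in A\setminus B$. Thus $W_B(x')\ge W_A(x')$.

Suppose that $x'$ is farther than $L/10$ from $\Gamma_e$ for every $e\in B\setminus A$. Then $V_A=V_B$ near $z'$ by (6.4.1), so the piece for $B$ is no larger than the piece for $A$.

In the remaining case $W_B(x')\ge W_A(x')+\Delta$. The tangent planes of $V_A$ and $V_B$ at $z'$ differ at $z$ by at most $\Delta$, because $V_A-V_B=\Theta_A-\Theta_B$. Again the piece for $B$ is no larger at $z$.

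Under the second hypothesis, $W_A(x')=W_B(x')$ and $V_A=V_B$ near $z'$. The pieces being compared are then identical. ∎

**6.10. LEMMA.** *If the chains $A$ and $B$ have different last words, no point is an $\varepsilon$-equilibrium for both $v_A$ and $v_B$.*

*Proof.* Let $y=h(\kappa x+u)\in X$ have $\operatorname{res}(y)\le\varepsilon$ for $v_A$. We show that $|x-x_A|\le10$.

By Lemma 6.6, the form $(\kappa\xi+\omega)\cdot M(\kappa x+u)$ has the block diagonal matrix $\widetilde M=\operatorname{diag}(\kappa^2H_E,M_\Pi)$, where $H_E$ is the compression of $H$ to $E$. Write $Z'$ for the Jacobian of $Z$. Part (i) of that lemma gives
$$\tfrac12Z'^{\,T}(Y-Y^T)Z=\sigma(Z_1\nabla Z_2-Z_2\nabla Z_1).$$
Differentiating $V_A$, we obtain the identity
$$\widetilde Mz+\nabla V_A(z)=\bigl(\sigma G(x)-Z'^{\,T}Y^T(u-Z),\ \ Y(u-Z)\bigr).\tag{6.10.1}$$

By (3.1) there is $g\in K_0(y)$ such that
$$(F(y)+g)\cdot(\kappa\xi+\omega)\ge-\varepsilon\kappa|(\xi,\omega)|$$
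for every feasible direction $(\xi,\omega)$ of $D\times U$ at $z$. Substitute (6.0.3) and (6.7.3), divide by $h$, and apply Lemma 6.8. The result is
$$(\widetilde Mz+\nabla V_A(z))\cdot(\xi,\omega)\ge-\Bigl(\frac{2\kappa\varepsilon}{h}+\frac\eta2\Bigr)|(\xi,\omega)|=-\eta|(\xi,\omega)|.\tag{6.10.2}$$

The direction $(0,Z(x)-u)$ is feasible, since $Z(x)\in U$. It gives $2|u-Z|^2\le\eta|u-Z|$, so $|u-Z|\le\eta/2$. If $|x-x_A|>10$, we may also use $(\xi,0)$ with $\xi$ from Lemma 6.5. Then (6.10.1) and (6.10.2) give
$$-\sigma/2+2C_1\eta\ge-\eta.$$
This forces $\eta\ge\alpha/(6C_1)$, contrary to the choice of $\eta$.

Since $|x_A-x_B|\ge L$, points of residual at most $\varepsilon$ for $v_A$ and for $v_B$ are at least $h\kappa(L-20)>2\varepsilon$ apart. ∎

We can now prove the main result. The comparison of randomly paired instances is in the spirit of Aaronson's relational adversary method [1].

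**6.11. THEOREM.** *For every $\alpha\in(0,1]$ there is $c=c(\alpha)>0$ with the following property. If* (6.0.1)–(6.0.3) *hold and $(c/(t\varepsilon))^b\ge100t$, then*
$$\operatorname{cost}(F,\varepsilon)>\frac1{100}\Bigl(\frac{c}{t\varepsilon}\Bigr)^{tb}.$$

*Proof.* Put $c=\eta/(72\kappa^2L)$ and $R=c/(t\varepsilon)$. Every $y\in X$ satisfies
$$|y|\le h(12\kappa tRL+6)\le18h\kappa tRL=1.$$
Also $N\ge R^{tb}$.

Consider a deterministic method whose queries have total size at most $k\le N/100$. Let $\pi$ be its probability of failure on $v_A$ when $A$ is a uniformly random chain. It suffices to show that $\pi>1/3$. Indeed, averaging then shows that any randomized method of that size fails with probability greater than $1/3$ on some $v_A$.

Choose $(A,i,j,\ell',\ell'')$ uniformly and let $B$ be the splice. Call the tuple *good* if:

1. $B$ is a chain;
2. no point returned in the run on $v_A$ touches $e_i$ or $e_j$;
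3. no point returned in the run on $v_B$ touches either of the two new links.

The run on $v_A$ touches at most $2k$ links of $A$ and is independent of $(i,j)$. So condition 2 fails with probability at most $4k/(N-1)$. The involution (6.2.1) preserves probabilities and exchanges conditions 2 and 3. Hence the same bound holds for the event that condition 1 holds and condition 3 fails. By Lemma 6.2 and $N\ge100$, the tuple is good with probability at least
$$1-0.07-8k/(N-1)>0.84.$$

For a good tuple the two runs coincide. To see this, suppose that they agree up to a certain query, which is then the same in both. Let $(y_l,\zeta_l)_{l\le m}$ be the minimizer returned for $v_A$. By condition 2 and Lemma 6.9,
$$v_B(y_l)\le v_A(y_l)\le\zeta_l\qquad\text{for all }l,$$
so this tuple of points is feasible for $v_B$. In the same way the minimizer returned for $v_B$ is feasible for $v_A$. The two have equal objective values, and each is a minimizer of both problems. Since each comes first in the same order, they are equal. The second part of Lemma 6.9 shows that the active pieces agree as well.

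The method therefore gives the same output for $v_A$ and $v_B$. By Lemma 6.10 it fails on at least one of them. It fails on $v_A$ with probability $\pi$. By the involution, the probability that $B$ is a chain and the method fails on $v_B$ is at most $\pi$. Thus $2\pi>0.84$, and the proof is complete. ∎

## 7. CONSEQUENCES

We first treat a fixed affine demand as $\varepsilon\to0$.

**7.1. COROLLARY.** *Let $F$ be affine on $\mathbb R^d$ with matrix $M$, $\|M\|\le1$. Suppose that $H$ has exactly $\nu$ negative eigenvalues and that $S$ has rank $2r$. If $r=0$, then $\operatorname{cost}(F,\varepsilon)\le1$. If $r\ge1$ and $\mu=\max\{\nu-r,\lceil\nu/2\rceil\}\ge8$, there is $c_M>0$ such that for all sufficiently small $\varepsilon$*
$$c_M\,\varepsilon^{-(\mu-7)}\le\operatorname{cost}(F,\varepsilon)\le2(60/\varepsilon)^{\nu+2}.$$

*Proof.* The first assertion is Lemma 5.1. For the upper bound, let $P$ in Theorem 5.2 project onto the negative eigenspaces of $H$. For the lower bound, choose $\alpha$ so that (6.0.1) holds, and take $b=1$, $t=\mu-7$ in Theorem 6.11. ∎

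For example, let $d\ge9$ and
$$F(x)=-\tfrac12(x_1-x_2,\ x_2,\ \dots,\ x_d).$$
Then $\nu=d$ and $r=1$, so the cost lies between constant multiples of $\varepsilon^{-(d-8)}$ and $\varepsilon^{-(d+2)}$. If the one off-diagonal entry is deleted, a single query suffices.

Next we keep the accuracy fixed and let the dimension grow.

**7.2. COROLLARY.** *Suppose that* (6.0.1) *and* (6.0.3) *hold, that $\nu\ge18$, and that $\varepsilon\le c(\alpha)/400$. Then*
$$\operatorname{cost}(F,\varepsilon)>\frac1{100}\Bigl(\frac{c(\alpha)}{2\varepsilon}\Bigr)^{\nu/4-5}.$$
*In particular, the cost exceeds $3^\nu$ once $\nu$ exceeds an absolute constant.*

*Proof.* Take $t=2$ and $b=\lfloor(\nu-10)/8\rfloor$ in Theorem 6.11, and note that $200^{1/4}>3$. ∎

The tolerance in (6.0.3) allows us to pass to nonlinear demand.

**7.3. THEOREM.** *Let $\Phi:O\to\mathbb R^m$ be of class $C^1$ on an open convex set $O\subset\mathbb R^m$, with $\|\Phi'\|\le1$. Define $F_n$ on $O^n$ by*
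$$F_n(x^1,\dots,x^n)=(\Phi(x^1),\dots,\Phi(x^n)).$$

(i) *If $\Phi$ is a gradient, then $\operatorname{cost}(F_n,\varepsilon)\le1$.*

(ii) *If $\Phi$ is monotone, then $\operatorname{cost}(F_n,\varepsilon)\le2(60/\varepsilon)^2$.*

(iii) *If $\Phi$ is neither, there is $\varepsilon_0>0$ such that for $\varepsilon\le\varepsilon_0$ and all large $n$*
$$2^n\le\operatorname{cost}(F_n,\varepsilon)\le2(60/\varepsilon)^{mn+2}.$$

*Proof.* The upper bounds follow from Lemma 5.1 and from Theorem 5.2 with $P=0$ or $P=I$.

In case (iii) there are $p,q\in O$ such that $\Phi'(p)$ is not symmetric and the symmetric part of $\Phi'(q)$ has a negative eigenvalue. Put $x_0=(p,q,\dots,q)$ and $M=F_n'(x_0)$. Then (6.0.1) holds with $\nu=n-1$ and with $\alpha$ independent of $n$.

Let $\varepsilon_1=c(\alpha)/400$. Choose $\delta\in(0,1]$ so that the closed balls of radius $\delta$ about $p$ and $q$ lie in $O$, and so that on each of them $\Phi'$ differs from its value at the center by at most $\varepsilon_1$. For every $n$, the map $y\mapsto F_n(x_0+\delta y)/\delta$ satisfies (6.0.3) with $\varepsilon_1$. By Corollary 7.2 its cost at that accuracy exceeds $3^{n-1}$ for large $n$.

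Substitute $x=x_0+\delta y$ and multiply $v$ by $\delta^2$. This carries queries to queries, and multiplies both distances and residuals by $\delta$. The assertion follows with $\varepsilon_0=\delta\varepsilon_1$. ∎

Case (iii) occurs for familiar demand laws. Consider two goods with prices
$$p_1=x_1^{-a}x_2^{-\beta},\qquad p_2=x_1^{-\beta}x_2^{-a},\qquad0<\beta<a,\quad a\ne1+\beta.$$
The goods are gross substitutes with constant elasticities. Put $\Phi=-(p_1,p_2)$ and $s_i=p_ix_i$. Then
$$\operatorname{diag}(x)\,\Phi'(x)\operatorname{diag}(x)=\begin{pmatrix}as_1&\beta s_1\\ \beta s_2&as_2\end{pmatrix}.$$
The ratio $s_1/s_2=(x_1/x_2)^{1-a+\beta}$ takes all positive values. Wherever $\beta(s_1+s_2)>2a\sqrt{s_1s_2}$, the matrix is nonsymmetric and its symmetric part is indefinite. So (iii) applies near such a point, after a change of monetary unit, however small the cross effect $\beta$ may be.

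The dependence of the lower bound on $r$ cannot be removed. In the next example $\nu=d$ and $\mu=d/2$.

**7.4. PROPOSITION.** *Let $d$ be even, let $J$ be a skew orthogonal $d\times d$ matrix, and put $F(x)=(Jx-\alpha x)/2$. If $\alpha>0$ is sufficiently small in terms of $d$, then $\operatorname{cost}(F,\varepsilon)=O(\varepsilon^{-d/2-1})$.*

*Proof.* Below, $C$ and the implied constants depend only on $d$. For $z\in\mathbb R^d$ let $y(z)$ minimize $F(z)\cdot x+|x-z|^2/2+v(x)$ on $X$. One query gives $e(z)=|z-y(z)|$. The function $e$ has Lipschitz constant 3 and vanishes at the equilibria. The vector $g(z)=z-y(z)-F(z)$ belongs to $K_0(y(z))+C_0(y(z))$, so $\operatorname{res}(y(z))\le2e(z)$.

Let $\alpha\le\vartheta\le1/2$. Let $\mathcal Z_k$ be the set of points of the lattice $(\vartheta^k/\sqrt d)\,\mathbb Z^d$ at which $e\le3\vartheta^k$. Every point of $\mathbb R^d$ is within $\vartheta^k/2$ of this lattice. Hence $\mathcal Z_k$ is nonempty, and every point of $\mathcal Z_{k+1}$ is within $\vartheta^k$ of $\mathcal Z_k$. We can therefore list $\mathcal Z_0$ with $C$ queries, and then $\mathcal Z_{k+1}$ with $C\vartheta^{-d}\,\#\mathcal Z_k$ more.

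Put $h=\vartheta^k$, and consider the points of $\mathcal Z_{k+1}$ in a ball of radius $h$. Fix one of them, $z_0$, and let $z_1=z_0+a_1$ and $z_2=z_0+a_2$ be any two of them. Adding three subgradient inequalities gives
$$\sum_{i\bmod3}(g(z_i)-g(z_0))\cdot(y(z_{i+1})-y(z_i))\le0.$$
Now $y(z_i)=z_i+O(\vartheta h)$ and $g(z_i)-g(z_0)=-J(z_i-z_0)/2+O(\vartheta h)$. So the sum is $-Ja_1\cdot a_2/2+O(\vartheta h^2)$. Exchanging $z_1$ and $z_2$, we find that
$$|Ja_1\cdot a_2|\le C\vartheta h^2.$$

Let $\mathcal U$ be the union of the closed lattice cubes centered at the points considered, translated by $-z_0$. The last bound holds, with a larger $C$, for all $a_1,a_2\in\mathcal U$. Among square matrices with columns in $\mathcal U$, let $Q$ have the largest absolute determinant. Then
$$(\det Q)^2=|\det(Q^TJQ)|\le C(\vartheta h^2)^d.$$
By Cramer's rule $\mathcal U\subset Q[-1,1]^d$. Comparing volumes shows that there are at most $C\vartheta^{-d/2}$ cubes.

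Fix $\vartheta$ so small that this number is at most $\vartheta^{-d/2-1}$. Then $\#\mathcal Z_k\le C\vartheta^{-k(d/2+1)}$. Stop at the first $k$ with $6\vartheta^k\le\varepsilon$, and output $y(z)$ for any $z\in\mathcal Z_k$. Summing the numbers of queries gives the assertion. ∎

**7.5. Remark.** The exponent $\mu-7$ of Corollary 7.1 is thus within 10 of the best possible, both when $r=1$ and for the matrices of Proposition 7.4. We have not determined the exact exponent for a general matrix.

The way in which $v$ enters (Q) is essential. The equilibria are exactly the zeros on $X$ of the nonnegative function
$$F(x)\cdot x+v(x)-\min_{y\in X}\{F(x)\cdot y+v(y)\},$$
and the inner minimum can be eliminated by passing to the dual of the supply program. So one global optimization in primal and dual variables together always suffices. In case (iii) of Theorem 7.3, optimization over the production set alone needs exponentially many copies of it, whatever objectives are used.
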